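\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm,bm,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bmp}{\bm{p}}
\newcommand{\bmq}{\bm{q}}
\newcommand{\bmv}{\bm{v}}
\newcommand{\bmy}{\bm{y}}
\newcommand{\one}{\bm{1}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{The price of anonymity in sensitive\\ multiple choice questions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that no answer in a poll may raise above $1/k$ the probability that the respondent supports a given sensitive party. By what factor must the sample grow if every linear function of the vote shares is to be estimated, without bias, as precisely as in a direct poll? For an arbitrary vote distribution and an arbitrary set of sensitive parties, we show that the least factor over all randomised response designs is $k(\nu-1)/(\nu-k)$. Here $\nu$ is an explicit effective number of parties, usually the reciprocal of the largest sensitive share $p_1$. The formula holds for integers $2\le k<1/p_1$ with $k-2\le(2\sqrt2-2)(\lfloor 1/p_1\rfloor-2)$, and the constant $2\sqrt2-2$ cannot be increased. The optimal design depends on the vote distribution and asks for $k$ names that include the true choice. We also treat non-integer $k$ under further conditions. If anonymity is instead measured by mutual information, no design divulges less than $1/(2\ln2)\approx72\%$ of what an equally precise direct poll does.
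\end{abstract}

\section{Introduction}

A pollster who offers anonymity hopes for more honest answers and pays with a larger sample. For a yes/no question it has been known since the 1970s how much must be paid, and which version of Warner's randomised response technique \cite{warner} is cheapest \cite{lanke,leysieffer,loynes}; see also \cite{nayakadeshiyan}. An election under proportional representation has many parties of very different sizes, and several of them may be sensitive.

Lager{\aa}s and Lindholm \cite{ll} proposed two methods for this situation. In their pair method the respondent names her party and a uniformly chosen decoy. In their list method she says whether her party is on a list shown to her. They measure the privacy she retains by $-\log_2$ of the posterior probability of her party, and point out that she may want this to be large for every answer she could be led to give. Their example, the Swedish election of 2014, shows the difficulty. The pair method may leave a supporter of the Sweden Democrats with only 0.11 bits. The list method leaves her at least 1.07 bits, but multiplies the variance by 6.5 for her party and by 74 for the smallest category. One would like to know how much of this loss is unavoidable.

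We compare all designs in which no answer gives any sensitive party a posterior probability above $1/k$, so that its supporters always retain $\log_2k$ bits. The \emph{price} of this guarantee is the least factor by which the sample must grow to match a direct poll for every party, every coalition and every other linear function of the shares. Like \cite{ll}, we use unbiased estimators, sample with replacement and assume that instructions are followed.

Let $p_1<1/k$ be the largest sensitive share. Our main result, Theorem \ref{thm:main}, is that the price equals
\[
\frac{k(\nu-1)}{\nu-k},
\]
where $\nu$ is an explicit number between $\lfloor1/p_1\rfloor$ and $1/p_1$ that does not depend on $k$. The theorem holds for integers $k\ge2$ with $k-2\le(2\sqrt2-2)(\lfloor1/p_1\rfloor-2)$. For one bit of privacy this is no restriction, and for $3\le k\le6$ it reads $p_1\le1/(k+1)$.

Usually $\nu=1/p_1$. The price is then the classical one for asking only about the largest sensitive party. Protecting the other sensitive parties, and estimating all the other shares however small they are, does not increase it. The exception occurs when a few sensitive parties nearly exhaust the electorate, and the theorem gives the exact surcharge in that case.

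Three further results accompany the main one. Theorem \ref{thm:real} gives the price for real $2\le k\le0.65/p_1$ when the sensitive parties hold at most $(1-p_1)/2$ of the vote. Proposition \ref{prop:adaptive} shows that in large samples the price can be attained without knowing the vote distribution, with a guarantee that holds with probability tending to one. Theorem \ref{thm:shannon} concerns the other entropy measure in \cite{ll}, the mutual information. On that measure no design does much better than asking a random fraction of the respondents directly.

Exact optima for many categories are known under local differential privacy \cite{yebarg}, with one-bit answers \cite{nam} and under R\'enyi-type budgets \cite{shvets}, but they concern the least favourable population. Bounds adapted to each population are known under communication constraints, up to constant and logarithmic factors \cite{chen}. Privacy criteria based on posterior probabilities of several categories are studied in \cite{bose,chai}. We know of no earlier exact determination of the price for a non-uniform population with several separately protected categories.

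\section{Measures of anonymity and precision}

\subsection{Retained privacy}

Let $T\in\{1,\dots,N\}$, $N\ge2$, be the voting intention of a random respondent. Its distribution is $\bmp=(p_1,\dots,p_N)'$, with all $p_i>0$. A \emph{design} is a finite set of answers together with probabilities $Q(r\mid i)$ that a supporter of party $i$ answers $R=r$. Anything drawn at random and seen by the interviewer, such as a list, counts as part of the answer. The posterior distribution after the answer $r$ is the vector $\bmq(r)$ with elements
\[
q_i(r)\coloneqq\Prob(T=i\mid R=r).
\]
We write $\bmq=\bmq(R)$. This is a random probability vector with mean $\bmp$.

Let $\calS=\{1,\dots,|\calS|\}$ be the non-empty set of sensitive parties, numbered so that $p_1\ge\dots\ge p_{|\calS|}$. It may contain all the parties. For real $k>1$ we call a design \emph{$k$-protective} if
\begin{equation}\label{eq:cap}
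q_i(r)\le1/k\quad\text{for all $i\in\calS$ and all possible answers $r$.}
\end{equation}
This is Lanke's criterion \cite{lanke} applied to each sensitive party. In the terms of \cite{ll}, the least retained privacy is at least $\log_2k$ bits. We assume throughout that $kp_1<1$. Otherwise \eqref{eq:cap} is either impossible or forces $q_1$ to be constant.

\subsection{Efficiency and price}

Put $V(\bmp)\coloneqq\diag(\bmp)-\bmp\bmp'$. A direct poll of $n$ truthful respondents has covariance matrix $V(\bmp)/n$. We write $A\succeq B$ if $A-B$ is positive semidefinite. The \emph{efficiency} of a design is the largest $\rho$ such that
\begin{equation}\label{eq:eff}
\Var[\bmq]\succeq\rho V(\bmp).
\end{equation}
Since $\bmq$ is the conditional expectation of the indicator vector of $T$, we have $\Var[\bmq]\preceq V(\bmp)$ and hence $0\le\rho\le1$. The \emph{price} is
\[
\Delta_k(\bmp)\coloneqq\min\{1/\rho:\ \text{$\rho$ is the efficiency of a $k$-protective design}\}.
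\]
The next section shows that this is the sample size factor described in the introduction.

\section{The distribution of the posterior}

It is convenient to choose the distribution of $\bmq$ first and to recover the design afterwards, as in \cite{kamenica}. The first two lemmas are standard in substance. Proofs are collected in Appendix \ref{app:proofs}.

\begin{lemma}\label{lem:design}
Every random probability vector $\bmq$ with mean $\bmp$, taking finitely many values $\bmq(r)$ with probabilities $P(r)$, is the posterior of the design
\begin{equation}\label{eq:channel}
Q(r\mid i)=P(r)q_i(r)/p_i.
\end{equation}
Suppose that the efficiency is $\rho>0$, and let $C^+$ be the Moore--Penrose inverse of $C=\Var[\bmq]$. Then
\begin{equation}\label{eq:estimator}
\hat\bmp\coloneqq\bmp+V(\bmp)C^+\frac1n\sum_{t=1}^n\big(\bmq(R_t)-\bmp\big)
\end{equation}
is unbiased for the true vote distribution, whether or not this equals $\bmp$. When it does, $\Var[\hat\bmp]\preceq V(\bmp)/(\rho n)$.
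\end{lemma}

A wrong guess of $\bmp$ thus affects precision and privacy, but causes no bias. The converse allows the interviewer to change the design as answers come in.

\begin{lemma}\label{lem:cr}
Let each of $n$ respondents be given a design chosen in view of the earlier answers. Suppose that, under $\bmp$, each design is $k$-protective except with probability at most $\delta\ge0$. Then there is a non-constant vector $\bmv$ such that every unbiased estimator of the linear function with coefficients $\bmv$ has variance at $\bmp$ at least
\[
\frac{\bmv'V(\bmp)\bmv}{n\,(1/\Delta_k(\bmp)+\delta)}.
\]
\end{lemma}

The probability vectors satisfying \eqref{eq:cap} form a polytope. Replacing $\bmq$ by a random vertex with conditional mean $\bmq$ can only increase $\Var[\bmq]$. It is therefore enough to consider distributions on the vertices, and by compactness the minimum defining $\Delta_k$ is attained. It is finite, since moving a small fraction $\xi$ of the way from $\bmp$ towards the indicator vector of a random voter gives a $k$-protective posterior with efficiency $\xi^2$.

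From $q_1^2\le q_1/k$ and the first diagonal element of \eqref{eq:eff} we get
\begin{equation}\label{eq:binary}
\Delta_k(\bmp)\ge\frac{k(1-p_1)}{1-kp_1}.
\end{equation}
The right-hand side is the price of the best yes/no design about party 1 \cite{lanke,leysieffer}.

For the constructions we fix $k$ and $\rho\in[0,1]$ and let the population vary. Call a probability vector $\bmp$, possibly with zeros, \emph{feasible} if some finitely supported $\bmq$ satisfying \eqref{eq:cap} has
\begin{equation}\label{eq:feasible}
\Ex[\bmq]=\bmp,\qquad\Ex[\bmq\bmq']\succeq\rho\diag(\bmp)+(1-\rho)\bmp\bmp'.
\end{equation}
Given the mean, the second condition is \eqref{eq:eff}. A \emph{slate} is a finite set of places, each bearing the name of a party, in which no sensitive party appears twice.

\begin{lemma}\label{lem:convex}
\textup{(a)} A finite mixture of feasible vectors is feasible.

\textup{(b)} If a distribution on the places of a slate is feasible when every place is treated as a sensitive party, then the distribution it induces on the parties is feasible.
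\end{lemma}

\section{An optimal survey method: The slate method}

\subsection{The exact price}

Put
\[
m\coloneqq\lfloor1/p_1\rfloor,\qquad\ell\coloneqq\min(m,|\calS|),\qquad p_0\coloneqq1-p_1-\dots-p_\ell.
\]
The \emph{effective number of parties} $\nu$ is the largest $t\in[m,1/p_1]$ such that
\begin{equation}\label{eq:nu}
p_0(1-tp_0)\le\bigg(\sum_{i=1}^{\ell}\sqrt{p_i(1-tp_i)}\bigg)^2.
\end{equation}
We check in the appendix that $t=m$ always qualifies. We also check that $\nu=1/p_1$ if $|\calS|<m$, or if $|\calS|\ge m$ and $p_0\ge p_m$. Thus $\nu<1/p_1$ requires $m$ sensitive parties, each larger than all the remaining parties together.

\begin{theorem}\label{thm:main}
Let $k\ge2$ be an integer with $kp_1<1$. Then $\nu>k$ and
\begin{equation}\label{eq:price}
\Delta_k(\bmp)\ge\frac{k(\nu-1)}{\nu-k}.
\end{equation}
Equality holds if
\begin{equation}\label{eq:range}
k-2\le(2\sqrt2-2)(m-2).
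\end{equation}
It is then attained by a design in which every answer is an unordered list of $k$ names, which includes the respondent's party and repeats no sensitive party. The assertion of equality becomes false if $2\sqrt2-2$ is replaced by any larger constant.
\end{theorem}

For $\nu=1/p_1$ the price is the yes/no bound \eqref{eq:binary}. For an exceptional case, take $k=2$ and three sensitive parties with shares $0.4$, $0.4$ and $0.2$. Then \eqref{eq:binary} gives 6, whereas $\nu=7/3$ and the price is 8.

\subsection{Slate method}

We describe a random list of $k$ names and let $kq_i$ be the number of times that party $i$ occurs in it. By \eqref{eq:channel}, the respondent's device draws such a list with its probability weighted by the number of occurrences of her party. Only the names are reported.

If $\nu$ is an integer the list is easy to produce. Draw a slate with $\nu$ places, on which party $i$ occupies $\nu p_i$ places on average. Systematic sampling \cite{madow} will do. Then choose $k$ of the places uniformly.

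The difficulty is that $\nu$ is rarely an integer. If $\nu=m+\phi$ with $0<\phi<1$, we use slates with $m+1$ places, numbered $0,\dots,m$, which carry weights $y_i\in(0,1]$ with sum $\nu$. Inequality \eqref{eq:nu} makes it possible to draw the slate so that party $i$ has expected total weight $\nu p_i$, while the numbers
\begin{equation}\label{eq:z}
z_0\coloneqq-\sqrt{y_0(1-y_0)},\qquad z_i\coloneqq\sqrt{y_i(1-y_i)},\quad i=1,\dots,m,
\end{equation}
always sum to zero. For $k=2$, the places $i$ and $j$ are then chosen with probability proportional to $y_iy_j+z_iz_j$. For $k\ge3$, a set $A$ of $k$ places is chosen with probability proportional to
\begin{equation}\label{eq:w}
w(A)\coloneqq\phi(1+\phi)+2(1+\phi)\alpha e+\alpha\beta\bigg(e^2-e+\Big(\sum_{i\notin A}z_i\Big)^2\bigg),
\end{equation}
where
\[
e\coloneqq\sum_{i\notin A}(1-y_i),\qquad\alpha\coloneqq\frac{m-1}{m-k+1},\qquad\beta\coloneqq\frac{m-2}{m-k}.
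\]
Condition \eqref{eq:range} ensures that these weights are non-negative.

\subsection{Other levels of anonymity}

When $k$ is not an integer, posterior probabilities equal to $1/k$ cannot sum to one. Non-sensitive parties can take up the remainder at no cost, provided that they are large enough.

\begin{theorem}\label{thm:real}
Let $k$ be real, with $2\le k\le0.65/p_1$, and let $\sum_{i\in\calS}p_i\le(1-p_1)/2$. Then
\[
\Delta_k(\bmp)=\frac{k(1-p_1)}{1-kp_1}.
\]
If only one party is sensitive, the formula holds for every $\bmp$ and all $1<k<1/p_1$.
\end{theorem}

Outside the ranges of the two theorems we have the following bounds.

\begin{proposition}\label{prop:bounds}
Let $1<k<m$ be real and put $\gamma\coloneqq\lfloor k\rfloor/k^2+(1-\lfloor k\rfloor/k)^2$. Then
\[
\Delta_k(\bmp)\le\frac{m-1}{m\gamma-1}.
\]
If all parties are sensitive, then also $\Delta_k(\bmp)\ge(1-\bmp'\bmp)/(\gamma-\bmp'\bmp)$.
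\end{proposition}

If all parties are sensitive, the price therefore tends to $1/\gamma$ as $p_1\to0$. This exceeds $k$ unless $k$ is an integer, so Theorem \ref{thm:main} does not extend unchanged to real $k$.

\begin{remark}
The stigma may belong to a bloc of parties, so that it is the posterior probability of the bloc that should be at most $1/k$. For disjoint blocs the price is that of the population in which each bloc is merged into one party. Indeed, summing coordinates preserves \eqref{eq:eff}. Conversely, $\bmp$ is a mixture of distributions that put the whole share of each bloc on one member, and the proof of Lemma \ref{lem:convex}(a) applies unchanged.

For a single bloc with share $s<1$, bounding the jeopardy of \cite{leysieffer,ll} by $J>1$ is the same as bounding the posterior by $Js/(1-s+Js)$. By Theorem \ref{thm:real} the price is $1+1/((J-1)s)$.
\end{remark}

\subsection{Unknown vote distribution}

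As is noted in \cite{ll}, a measure of privacy that depends on $\bmp$ presupposes what the poll is meant to find. A pilot study resolves this in large samples.

\begin{proposition}\label{prop:adaptive}
Fix $N$, $\calS$ and $k>1$. There is a two-stage survey of $n$ respondents, not depending on $\bmp$, with the following property for every fixed positive $\bmp$ whose sensitive shares are below $1/k$. On an event determined by the first stage, with probability tending to one as $n\to\infty$,
\begin{enumerate}
\item[\textup{(i)}] all $n$ designs are $k$-protective under the true $\bmp$;
\item[\textup{(ii)}] given the first stage, the estimator is unbiased and its covariance matrix is at most $(\Delta_k(\bmp)+o(1))V(\bmp)/n$.
\end{enumerate}
\end{proposition}

In this survey a vanishing fraction of the respondents are told by their devices to answer on behalf of a fictitious voter.

\subsection{On relations to other methods}

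Answers in the form of sets containing the truth also occur in negative surveys \cite{esponda}, local $l$-diversity \cite{nayakzhai} and subset privacy \cite{wang}. In the methods of \cite{ll,wang}, a set is equally likely to be reported by the supporters of each of its members. The posterior is then proportional to the vote shares, so a small party is a poor decoy for a large one and is itself poorly estimated. The slate method equalises the posterior probabilities instead.

For integer $\nu$, the division into slates resembles the grouping of records with distinct sensitive values in \cite{xiao}, where a trusted publisher holds the data. Condition \eqref{eq:nu} is a polygon inequality, of the kind known to describe null vectors of correlation matrices \cite{delorme}. For non-integer $\nu$, the numbers $y_iy_j+z_iz_j$ act as the second moments of a random set of fractional size, an idea familiar from \cite{grigoriev}. No such set exists. The weights \eqref{eq:w} nevertheless give a proper distribution with the second moments that a sample of $k$ of its elements would have.

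\section{Evaluation: entropy, variance and a real-world example}

\subsection{Entropy}

The average amount of divulged information is the mutual information $I[T;R]$. Asking directly with probability $\rho$, and otherwise not asking, has efficiency $\rho$ and gives $I[T;R]=\rho H[T]$, where $H[T]$ is the entropy. This crude design is nearly optimal for every population.

\begin{theorem}\label{thm:shannon}
For every $\bmp$ and every design with efficiency $\rho$, measured in bits,
\[
I[T;R]\ge\rho\max\Big\{\frac{H[T]}{2\ln2},\ H[T]-\log_2\mathrm{e}\Big\}.
\]
The factor $1/(2\ln2)$ is the best one valid for all $\bmp$.
\end{theorem}

At equal precision, anonymisation can thus save at most 28\% of the total number of bits divulged, and the possible relative saving tends to zero as the entropy grows. Its real benefit is that nobody is exposed, which is what \eqref{eq:cap} measures.

Ten equally large parties illustrate the difference. The pair and list methods have efficiencies $4/9$ and $1/9$ and divulge 2.32 and 1 bits \cite{ll}. Direct questioning of the corresponding fractions divulges only 1.48 and 0.37 bits. Under \eqref{eq:cap}, however, Theorem \ref{thm:main} shows that both methods are exactly optimal for this population, with $k=2$ and $k=5$ respectively.

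\subsection{Variance in the Swedish election of 2014}

The shares given in \cite{ll} are 0.310 for the Social Democrats (S), 0.233 for the Moderates (M) and 0.129 for the Sweden Democrats (SD). They are followed by 0.069, 0.061, 0.057, 0.054, 0.046, 0.031 and finally 0.010 for other parties (O). Table \ref{tab:sweden} gives the comparison.

Suppose that every voter is to retain one bit. Then $m=3$ and $\nu=1/0.31$, so the price is 3.63. The slates consist of S, M and two of the eight smaller parties. These two are drawn by any scheme with inclusion probabilities proportional to the shares. The resulting rules for choosing the decoy are as follows.
\begin{itemize}
\item A supporter of S draws another party in proportion to its share.
\item A supporter of M names S with probability 0.449. Otherwise she draws a smaller party in proportion to its share.
\item Anyone else names S with probability 0.449 and M with probability 0.281. Otherwise she draws a second smaller party from the scheme above, conditioned to include her own.
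\end{itemize}

If S and M need no protection, one bit for everybody else costs a factor 2.35, and two bits cost 7.20. The protection that the list method gives to SD can be had at the price 2.50.

The large factors for O in the table are only partly due to the estimators of \cite{ll}. The diagonal element of \eqref{eq:eff} for O shows that $1/\rho$ exceeds 8.4 for the pair method and 24 for the list method.

\section{Concluding remarks}

Within the ranges of Theorems \ref{thm:main} and \ref{thm:real}, the cost of anonymity is governed by the largest sensitive parties, and usually by the largest alone. It need not grow with the number of alternatives. For integer $k$, nothing is gained by ever asking a respondent for a list that omits her true choice.

We have not found the exact price for integers $k$ beyond \eqref{eq:range}, or for non-integer $k$, unless Theorem \ref{thm:real} applies or the bounds of Proposition \ref{prop:bounds} meet. Our criterion is the worst relative variance over all linear functions, and a poll aimed at one small party can do better for that party. The slate method also needs a private randomisation device, for example in a web browser, which the list method does not. Whether respondents will trust unequal decoy probabilities is an empirical question.

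\appendix

\section{Proofs}\label{app:proofs}

We write $V=V(\bmp)$, $x(U)=\sum_{i\in U}x_i$, and $\one_U$ for the indicator vector of $U$. We shall often use the following \emph{rounding fact}. A non-negative vector with integer sum, whose sensitive coordinates are at most one, is a mixture of integer vectors with the same sum and the same constraints. The reason is that a non-integer point of this polytope has two non-integer coordinates. They can be moved in opposite directions, so the point is not a vertex.

\begin{proof}[Proof of Lemma \ref{lem:design}]
Since $\Ex[\bmq]=\bmp$, the numbers \eqref{eq:channel} sum to one over $r$. Bayes' formula then gives the posterior $\bmq(r)$.

If the true distribution is $\bmp^*$, the answer $r$ has probability $P(r)\bmq(r)'\diag(\bmp)^{-1}\bmp^*$. Hence $\bmq(R)$ has mean
\[
(C+\bmp\bmp')\diag(\bmp)^{-1}\bmp^*=\bmp+C\diag(\bmp)^{-1}\bmp^*.
\]
For $\rho>0$, both $C$ and $V$ have null space spanned by $\one$, so $VC^+C=V$. The mean of $\hat\bmp$ is therefore $\bmp+V\diag(\bmp)^{-1}\bmp^*=\bmp^*$. At $\bmp^*=\bmp$ its covariance matrix is $VC^+V/n\preceq VV^+V/(\rho n)=V/(\rho n)$.
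\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cr}]
Let $\bmq_t$ be the posterior for respondent $t$ under her design, and let $C_t$ be its covariance matrix given the earlier answers. In the model $\bmp+\theta V\bmv$, the score at $\theta=0$ is $\sum_t\bmv'(\bmq_t-\bmp)$. The terms are martingale differences, so the Fisher information is $n\bmv'\bar C\bmv$, where $\bar C=\frac1n\sum_t\Ex[C_t]$.

Average the conditional distributions of the $\bmq_t$ over $t$ and over the earlier answers, after replacing each one that violates \eqref{eq:cap} by the point mass at $\bmp$. The result has mean $\bmp$ and satisfies \eqref{eq:cap}. Its covariance matrix $C$ obeys $\bar C\preceq C+\delta V$, because $C_t\preceq V$. By the definition of the price, some non-constant $\bmv$ has $\bmv'C\bmv\le\bmv'V\bmv/\Delta_k$. The estimand has derivative $\bmv'V\bmv$ in $\theta$, and the Cram\'er--Rao inequality finishes the proof.
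\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:convex}]
For (a), mix the corresponding distributions of $\bmq$. The mean and the term $\diag(\bmp)$ are linear in $\bmp$, and the average of $\bmp\bmp'$ dominates the outer product of the average.

For (b), let $\Lambda$ be the matrix with a one in position $(i,j)$ if place $j$ bears the name $i$, and zeros elsewhere. Then $\Lambda\diag(\bmy)\Lambda'=\diag(\Lambda\bmy)$ for every $\bmy$, so $\bmq\mapsto\Lambda\bmq$ preserves \eqref{eq:feasible}. It preserves \eqref{eq:cap} because a sensitive party has at most one place.
\end{proof}

\begin{proof}[Verification of the claims about $\nu$]
If $\ell<m$, then $tp_0\ge t-\ell\ge1$ on $[m,1/p_1]$, and \eqref{eq:nu} holds on the whole interval.

Let $\ell=m$. For $t=m$, the non-negative numbers $\eps_i=1-mp_i$, $1\le i\le m$, have sum $mp_0$. Hence $mp_0(1-mp_0)\le\sum_i\eps_i(1-\eps_i)$, which implies \eqref{eq:nu}.

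Finally, let $t=1/p_1$ and $p_0\ge p_m$. Then $t(p_0+p_m)\ge t-(m-1)\ge1$, so
\[
p_0(1-tp_0)-p_m(1-tp_m)=(p_0-p_m)\big(1-t(p_0+p_m)\big)\le0,
\]
and \eqref{eq:nu} holds again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: the lower bound.} Take an optimal design, with efficiency $\rho>0$. By the rounding fact we may assume that $k\bmq$ is an integer vector. By \eqref{eq:binary}, $\rho<1/k$. We may therefore define $t>k$ by
\[
\frac1t=\frac{1/k-\rho}{1-\rho},\qquad\text{that is,}\qquad\rho=\frac{t-k}{k(t-1)}.
\]
The matrix $Z=(\Var[\bmq]-\rho V)/(1-\rho)$ is positive semidefinite, and $Z\one=\bm0$. For any set $U$ of parties, $kq(U)$ is a non-negative integer, so $q(U)^2\ge q(U)/k$. Taking expectations gives
\begin{equation}\label{eq:ZU}
\one_U'Z\one_U\ge p(U)\big(1/t-p(U)\big).
\end{equation}
Equality holds for $U=\{i\}$ with $i\in\calS$, since then $kq_i\in\{0,1\}$. In particular, $Z_{11}\ge0$ gives $t\le1/p_1$.

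Now let $U$ be the complement of $\{1,\dots,\ell\}$. Since $Z\one=\bm0$ and $Z_{ij}\le\sqrt{Z_{ii}Z_{jj}}$,
\[
p_0(1/t-p_0)\le\one_U'Z\one_U=\sum_{i,j\le\ell}Z_{ij}\le\bigg(\sum_{i\le\ell}\sqrt{p_i(1/t-p_i)}\bigg)^2.
\]
Thus $t$ satisfies \eqref{eq:nu}. Either $t<m\le\nu$, or $t\le\nu$ by the definition of $\nu$. As $\rho$ increases with $t$, this proves both $\nu>k$ and \eqref{eq:price}.

\medskip
\emph{Step 2: reduction to slates.} Assume \eqref{eq:range}, and from now on put
\[
\rho=\frac{\nu-k}{k(\nu-1)},\qquad\mu=\frac{k(k-1)}{\nu(\nu-1)}.
\]
Then
\begin{equation}\label{eq:identities}
\frac{\mu}{k^2}=\frac{1-\rho}{\nu^2},\qquad\frac1{k\nu}=\frac\rho\nu+\frac{1-\rho}{\nu^2}.
\end{equation}
We must show that $\bmp$ is feasible with $k\bmq$ integer-valued. Put $x_i=\nu p_i$, so that $x_i\le1$ on $\calS$.

If $\nu$ is an integer, the rounding fact expresses $\bmp$ as a mixture of distributions induced by uniform slates with $\nu$ places. On such a slate take $\bmq=\one_A/k$, where $A$ is a uniform $k$-subset. By \eqref{eq:identities}, \eqref{eq:feasible} holds with equality, and Lemma \ref{lem:convex} applies.

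Otherwise $\nu=m+\phi$ with $0<\phi<1$. Consider the continuous, non-increasing function
\[
F(\tau)=\sum_{i\in\calS}\min(1,x_i/\tau)+\sum_{i\notin\calS}x_i/\tau.
\]
We have $F(1)=\nu<m+1$. Also $F(\tau)\ge m+1$ for small $\tau$. This is clear if some party is not sensitive. If all are, it follows from $N\ge\nu$, which gives $N\ge m+1$.

Let $\tau<1$ be the largest solution of $F(\tau)=m+1$, and let $K=\{i\in\calS:x_i>\tau\}$. Some party lies outside $K$, since otherwise $F$ would be constant near $\tau$. Hence the numbers $x_i/\tau$, $i\notin K$, have the positive integer sum $m+1-|K|$, and the sensitive ones are at most one. Apply the rounding fact to them. This expresses $\bmp$ as a mixture of distributions induced by slates with $m+1$ places, whose places have probabilities $\bmy/\nu$ with
\[
\bmy=\big((x_i)_{i\in K},\tau,\dots,\tau\big).
\]
By Lemma \ref{lem:convex}, it remains to show that $\bmy/\nu$ is feasible. In the rest of Steps 2--5, indices refer to places.

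Put $\eps_i=1-y_i$ and $g_i=\sqrt{\eps_i(1-\eps_i)}$. The $\eps_i$ are non-negative and sum to $1-\phi<1$. We claim that
\begin{equation}\label{eq:polygon}
g_j\le\sum_{i\ne j}g_i\quad\text{for every place $j$.}
\end{equation}
For $i\ne j$ we have $g_i^2-g_j^2=(\eps_i-\eps_j)(1-\eps_i-\eps_j)$, and the last factor is positive. So $g$ is largest at the places of weight $\tau$. If there are at least two such places, \eqref{eq:polygon} follows. If there is only one, then $K$ consists of the $m$ largest sensitive parties and $\tau=\nu p_0$. In that case \eqref{eq:polygon} at this place is \eqref{eq:nu} with $t=\nu$.

\medskip
\emph{Step 3: reduction to equality in \eqref{eq:polygon}.} Suppose that all the inequalities \eqref{eq:polygon} are strict. Then at least two of the $\eps_i$ are positive. Transfer mass from one of them to the other until one of the inequalities becomes an equality or the first coordinate vanishes. Do the same in the opposite direction. The original vector is a mixture of the two end points, and both satisfy \eqref{eq:polygon}.

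Repeat this at any end point where all the inequalities are still strict. Such a point has fewer positive coordinates, so the process terminates. By Lemma \ref{lem:convex}(a), we may therefore assume equality in \eqref{eq:polygon} at some place, which we number 0. The numbers \eqref{eq:z} then sum to zero.

\medskip
\emph{Step 4: the second moments.} Let $G=\bmy\bmy'+\bm z\bm z'$. Then $G_{ii}=y_i$ and $\sum_{j\ne i}G_{ij}=(\nu-1)y_i$. Suppose that we have non-negative numbers $P(A)$, indexed by the $k$-subsets of the places, with
\begin{equation}\label{eq:pairs}
\sum_{A\ni i,j}P(A)=\mu G_{ij}\quad\text{for all $i\ne j$.}
\end{equation}
Summing over $j$ gives $\sum_{A\ni i}P(A)=ky_i/\nu$. Summing this over $i$ gives $\sum_AP(A)=1$. Thus $\bmq=\one_A/k$ has mean $\bmy/\nu$, and by \eqref{eq:identities}
\[
\Ex[\bmq\bmq']=\rho\diag(\bmy/\nu)+(1-\rho)G/\nu^2.
\]
Since $G\succeq\bmy\bmy'$, this gives \eqref{eq:feasible}.

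For $k=2$, equation \eqref{eq:pairs} defines $P$. It is non-negative because $y_iy_j-\eps_i\eps_j=1-\eps_i-\eps_j>0$, so that $|z_iz_j|=\sqrt{y_iy_j\eps_i\eps_j}\le y_iy_j$.

Let $k\ge3$. Condition \eqref{eq:range} gives $m>k$ and
\begin{equation}\label{eq:alphabeta}
1\le\alpha\le\beta\le3+2\sqrt2.
\end{equation}
For a set $U$ of places put
\[
b(U)=\sum_{i,j\in U,\ i\ne j}(\eps_i\eps_j+z_iz_j)=\eps(U)^2-\eps(U)+z(U)^2.
\]
The weight \eqref{eq:w} is then
\[
w(A)=\phi(1+\phi)+2(1+\phi)\alpha\,\eps(A^c)+\alpha\beta\,b(A^c).
\]
Fix $i\ne j$ and let $W$ consist of the other $m-1$ places. If $A$ is uniform among the $k$-sets containing $i$ and $j$, then $A^c$ is a uniform $(m-k+1)$-subset of $W$. It contains a given place with probability $1/\alpha$, and two given places with probability $1/(\alpha\beta)$. The average of $w(A)$ is therefore
\begin{align*}
\phi(1+\phi)+2(1+\phi)\eps(W)+b(W)
&=\big(\eps(W)+\phi\big)\big(\eps(W)+\phi+1\big)+z(W)^2\\
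&=(1-\eps_i-\eps_j)(2-\eps_i-\eps_j)+(z_i+z_j)^2\\
&=2G_{ij}.
\end{align*}
Hence $P(A)=\mu w(A)\big/\big(2\binom{m-1}{k-2}\big)$ satisfies \eqref{eq:pairs}.

\medskip
\emph{Step 5: non-negativity.} Let $U=A^c$. If $0\notin U$, every term of $b(U)$ is non-negative, and so $w(A)\ge0$.

If $0\in U$, put $d=\eps(A)$. The $z_i$ with $i\in A$ are non-negative, so
\[
z(U)^2=z(A)^2\ge\sum_{i\in A}\eps_i(1-\eps_i)\ge d(1-d).
\]
With $e=\eps(U)=1-\phi-d$, this gives $b(U)\ge e^2-e+d(1-d)=-\phi(e-d)\ge-\phi e$. Thus
\[
w(A)\ge\phi(1+\phi)+\alpha e\,(2+2\phi-\beta\phi).
\]
If the last bracket is non-negative we are done. Otherwise we use $\alpha e\le\beta(1-\phi)$ and obtain
\begin{align*}
w(A)&\ge\phi(1+\phi)+\beta(1-\phi)(2+2\phi-\beta\phi)\\
&=\Big((\beta-1)\phi-\frac{\beta+1}2\Big)^2-\frac{\beta^2-6\beta+1}4.
\end{align*}
The roots of $\beta^2-6\beta+1$ are $3\pm2\sqrt2$, so $w(A)\ge0$ by \eqref{eq:alphabeta}. This proves equality in \eqref{eq:price}. By \eqref{eq:channel}, a supporter of party $i$ only gives answers with $q_i>0$, so her party is on her list.

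\medskip
\emph{Step 6: the constant is sharp.} Fix $\lambda\in(2\sqrt2-2,1)$ and put $\phi=\sqrt2/\lambda-1\in(0,1)$. Let $k=\lfloor\lambda m\rfloor$, and take $m+1$ parties, all sensitive, with
\[
p_1=\dots=p_{m-1}=\frac1{m+\phi},\qquad p_m=p_{m+1}=\frac{1+\phi}{2(m+\phi)}.
\]
Here $p_0=p_m$, so $\nu=m+\phi$.

Suppose that equality holds in \eqref{eq:price} for arbitrarily large $m$. In Step 1 we then have $t=1/p_1$, so $Z_{ii}=0$ for $i<m$. These rows of $Z$ vanish, and $\one_U'Z\one_U=0$ for $U=\{m,m+1\}$. Consequently, as $m\to\infty$, the integer-valued variable $L=kq(U)$ has
\[
\Ex[L]=kp(U)\to\sqrt2,\qquad\Var[L]=\rho k^2p(U)\big(1-p(U)\big)\to(1-\lambda)\sqrt2.
\]
But $(L-1)(L-2)\ge0$ gives
\[
\Var[L]\ge(\Ex[L]-1)(2-\Ex[L])\to(3-2\sqrt2)\sqrt2.
\]
This forces $\lambda\le2\sqrt2-2$, a contradiction. For large $m$, these examples satisfy \eqref{eq:range} with $2\sqrt2-2$ replaced by any fixed constant larger than $\lambda$.
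\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:real}]
The lower bound is \eqref{eq:binary}. In this proof let $\nu=1/p_1$, and define $\rho$ and $\mu$ as in Step 2 above. The identities \eqref{eq:identities} also hold for real $k$.

Let $s=p(\calS)$. By the rounding fact with a slack coordinate, $(\nu p_i)_{i\in\calS}$ is a mixture of zero--one vectors with at most $\lceil\nu s\rceil$ ones. Complete each of them to total mass $\nu$ by giving the remainder to one non-sensitive party, drawn independently in proportion to its share. The resulting vectors have mean $\nu\bmp$. By Lemma \ref{lem:convex}(a), it suffices to treat $j\le\lceil\nu s\rceil$ sensitive parties with shares $1/\nu$, together with one non-sensitive party.

The case $j=0$ is trivial. For $j\ge1$ put $\sigma=(j-1)/(\nu-1)$. The first set of hypotheses gives $j-1<\nu s\le(\nu-1)/2$, so $\sigma<1/2$. With only one sensitive party, $\sigma=0$. In either case $j<\nu$, so the remainder is positive.

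Let $M=\min(j,\lfloor k\rfloor)$. We seek a random $L\in\{0,\dots,M\}$ with
\[
\Ex[L]=u\coloneqq jk/\nu,\qquad\Ex[L(L-1)]=j(j-1)\mu=u\sigma(k-1).
\]
Given such an $L$, assign posterior probability $1/k$ to $L$ uniformly chosen sensitive parties, and the remainder to the non-sensitive one. The mean is correct, and by \eqref{eq:identities} the matrices $\Var[\bmq]$ and $\rho V$ agree on the sensitive parties. Both have zero row sums, so they are equal.

The required variance of $L$ is
\[
u\big(1+\sigma(k-1)-u\big)=u(1-\sigma)(1-k/\nu)>0.
\]
We have $\sigma(k-1)\le j-1$ since $k<\nu$. Also $\sigma(k-1)\le\lfloor k\rfloor-1$, either because $\sigma=0$, or because $\sigma<1/2$ and $k\ge2$. Thus $u<1+\sigma(k-1)\le M$, and the required variance is at most $u(M-u)$.

Let $\theta$ be the fractional part of $u$. Mixing the distribution with mean $u$ on the two integers nearest to $u$ with the one on $\{0,M\}$ gives every variance between $\theta(1-\theta)$ and $u(M-u)$. It remains to check the lower limit. For $u<1$ it amounts to $u\sigma(k-1)\ge0$, and this covers the case of one sensitive party. For $u\ge1$,
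\[
\frac{\theta(1-\theta)}u\le\frac{\theta(1-\theta)}{1+\theta}\le3-2\sqrt2<\frac{0.35}2\le(1-\sigma)(1-k/\nu).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bounds}]
Apply the rounding fact to $m\bmp$. By Lemma \ref{lem:convex}, it suffices to treat a uniform slate with $m$ places. Let $\bmq$ be a uniformly random permutation of the vector with $\lfloor k\rfloor$ elements $1/k$, one element $1-\lfloor k\rfloor/k$, and zeros otherwise. By symmetry its covariance matrix is a multiple $\rho$ of that of the uniform distribution. Taking traces gives $\rho=(\gamma-1/m)/(1-1/m)>0$, which is the upper bound.

If all parties are sensitive, every vertex of the polytope \eqref{eq:cap} has the form just described, so $\bmq'\bmq\le\gamma$. The trace of \eqref{eq:eff} gives $\rho(1-\bmp'\bmp)\le\gamma-\bmp'\bmp$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:adaptive}]
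Put $\xi=1/\ln n$ and $\delta=n^{-1/8}$. Let $\tilde\bmp$ be any probability vector with $|\ln(\tilde p_i/p_i)|\le\delta$ for all $i$. For large $n$, the sensitive coordinates of both vectors are at most $1/k-c$, where $c>0$ depends only on $\bmp$ and $k$.

Take an optimal design for $\tilde\bmp$ and replace its posterior by $(1-\xi)\bmq+\xi\tilde\bmp$. By \eqref{eq:channel}, this means answering with probability $\xi$ for a fictitious voter drawn from $\tilde\bmp$. The efficiency at $\tilde\bmp$ is multiplied by $(1-\xi)^2$. Under $\bmp$, the posterior probability of a sensitive party is at most $\mathrm{e}^{2\delta}(1/k-\xi c)$. This is below $1/k$ for large $n$, since $\delta=o(\xi)$.

The probability of any answer under $\bmp$ is at most $\mathrm{e}^\delta$ times its probability under $\tilde\bmp$, and $V(\tilde\bmp)\preceq\mathrm{e}^\delta V(\bmp)$. Hence the unbiased estimator \eqref{eq:estimator}, built from $\tilde\bmp$, has covariance matrix per respondent at most
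\begin{equation}\label{eq:transfer}
\mathrm{e}^{2\delta}(1-\xi)^{-2}\Delta_k(\tilde\bmp)V(\bmp).
\end{equation}
Interchanging $\bmp$ and $\tilde\bmp$ in this argument and applying Lemma \ref{lem:cr} gives $\Delta_k(\tilde\bmp)\le\mathrm{e}^{2\delta}(1-\xi)^{-2}\Delta_k(\bmp)$. So \eqref{eq:transfer} is at most $(\Delta_k(\bmp)+o(1))V(\bmp)$.

In the first stage, let each of $\lceil\sqrt n\rceil$ respondents report her party with probability $\xi$, and otherwise a uniformly chosen party. The posteriors tend to $\bmp$, so this design is $k$-protective for large $n$. The moment estimator $\tilde\bmp$ sums to one and has standard errors $O(n^{-1/4}\ln n)$. By Chebyshev's inequality it meets the condition above with probability tending to one.

In the second stage, use the design just constructed for the remaining respondents. If $\tilde\bmp$ is not positive, or has a sensitive coordinate of at least $1/k$, keep the first design instead.
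\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shannon}]
We use natural logarithms here. The mutual information is $\Ex[D(\bmq\,\|\,\bmp)]$, where $D$ is the Kullback--Leibler divergence. Let $d$ and $h$ be the binary divergence and entropy. By \cite{ow}, for $0<a<1$ and $0\le u\le1$,
\[
d(u\,\|\,a)\ge\psi(a)(u-a)^2,\qquad\psi(a)=\frac1{1-2a}\ln\frac{1-a}a,\qquad\psi(\tfrac12)=2.
\]
With $x=1-2a$ we have the expansions
\[
2a(1-a)\psi(a)=1-\sum_{j\ge1}A_jx^{2j},\qquad\frac{h(a)}{\ln2}=1-\sum_{j\ge1}B_jx^{2j},
\]
where $A_j=2/((2j-1)(2j+1))$ and $B_j=1/(2j(2j-1)\ln2)$. Both sequences sum to one, and $A_j/B_j=4j\ln2/(2j+1)>1$ for $j\ge2$. Hence $\sum_j(A_j-B_j)x^{2j}\le x^2\sum_j(A_j-B_j)=0$, that is,
\begin{equation}\label{eq:entropy}
a(1-a)\psi(a)\ge h(a)/(2\ln2).
\end{equation}

Put $\bar p_i=\sum_{j\ge i}p_j$, $\bar q_i=\sum_{j\ge i}q_j$ and $a_i=p_i/\bar p_i$. By the chain rule and $\bar q_i\le1$,
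\[
D(\bmq\,\|\,\bmp)=\sum_{i<N}\bar q_i\,d(q_i/\bar q_i\,\|\,a_i)\ge\sum_{i<N}\psi(a_i)(q_i-a_i\bar q_i)^2,
\]
where terms with $\bar q_i=0$ are zero. The variable $q_i-a_i\bar q_i$ has mean zero, and by \eqref{eq:eff} its variance is at least $\rho\bar p_ia_i(1-a_i)$. Since $H[T]=\sum_{i<N}\bar p_ih(a_i)$, the first bound follows from \eqref{eq:entropy}.

To see that it is sharp, take $N=2$ and let $q_1=(1\pm x)/2$ with equal probabilities. Then $\rho=x^2$, $H[T]=\ln2$ and $I[T;R]=x^2/2+O(x^4)$.

For the second bound, note that
\[
q\ln\frac qp-q+p=(q-p)^2\int_0^1\frac{1-s}{p+s(q-p)}\,ds\ge(q-p)^2\,\frac{\ln(1/p)-1+p}{(1-p)^2}
\]
for $0\le q\le1$, because the integral decreases in $q$. Sum over the parties and use $\Var[q_i]\ge\rho p_i(1-p_i)$. This gives
\[
I[T;R]\ge\rho\sum_ip_i\Big(\frac{\ln(1/p_i)}{1-p_i}-1\Big)\ge\rho\,(H[T]-1).\qedhere
\]
\end{proof}

\section{Tables}

\begin{table}[h]
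\centering\small
\begin{tabular}{l|cc|cc}
 & \multicolumn{2}{c|}{Least retained bits} & \multicolumn{2}{c}{Variance factor}\\
Design & SD & S & SD & O\\
\hline\hline
Pair method \cite{ll} & 0.11 & 0.05 & 1.97 & 13.5\\
List method \cite{ll} & 1.07 & 0.54 & 6.53 & 74.1\\
\hline
Optimal, SD protected & 1.07 & -- & $2.50$ & $\le2.50$\\
Optimal, all but S and M protected & 1 & -- & $2.35$ & $\le2.35$\\
Optimal, all but S and M protected & 2 & -- & $7.20$ & $\le7.20$\\
Optimal, all protected & 1 & 1 & $\le3.64$ & $\le3.64$\\
\hline
\end{tabular}
\caption{The Swedish general election of 2014. Variances are relative to a direct poll of the same size. The first two rows use the estimators of \cite{ll}. In the other rows the bound in the last column holds for every linear function of the shares. A dash means that no privacy is guaranteed.}\label{tab:sweden}
\end{table}

\end{document}
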